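# Width- and encoding-dependent generalization bounds for parametrized quantum circuits: upper and lower bounds for every data set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization gap of a data re-uploading circuit can be bounded by counting frequencies or by counting parameters. Caro, Gil-Fuster, Meyer, Eisert and Sweke asked whether a joint bound can beat the best single-parameter bound, and how large a circuit must be to fit arbitrary labels. We study both questions for circuits with $n\ge2$ qubits, $L$ layers of Pauli encodings and unrestricted trainable unitaries, on data of fixed dimension $d$. To every data set we attach a geometric quantity in which a ball of radius $t/L$ has capacity $\min\{t^d,4^nt\}$. For $d\le3$, this quantity equals the empirical Rademacher complexity up to a factor $L^{o(1)}$, for every width and every data set. For $d\ge4$, our bounds differ by a further factor of at most $2^n$. The upper bound can improve polynomially on both counting bounds. For $d\le3$, or for bounded $n$, we also determine up to subpolynomial factors how many layers are needed to fit arbitrary labels on any given set of inputs.

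## 1 Introduction

In a data re-uploading model, a parametrized quantum circuit (PQC) alternates between gates that encode a classical input and gates that are trained [2]. Two resources limit how strongly it can overfit.

The first is the encoding. With $L$ Pauli rotations for each of $d$ coordinates, the output is a trigonometric polynomial with $(2L+1)^d$ frequencies [3]. Caro et al. [1] deduced a generalization gap of $\tilde O(\sqrt{L^d/m})$ for $m$ examples. The second is the width. On $n$ qubits there are $O(4^nL)$ parameters, and covering the parameter space as in Ref. [4] gives $\tilde O(\sqrt{4^nL/m})$.

We ask how far the minimum of these bounds can be improved on a given data set. The improvement comes from taking the minimum locally. On a ball of radius $t/L$ the encoding resolves about $t^d$ cells. On the same ball, long stretches of the circuit vary slowly and can be merged, which leaves about $4^nt$ effective parameters. Combining these estimates over all locations and scales gives a quantity $\Psi(S)$ that bounds the Rademacher complexity on the data set $S$, up to logarithms.

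Our main result is the converse. For $n\ge2$, $d\le3$ and unrestricted trainable unitaries, the Rademacher complexity is at least $L^{-o(1)}\Psi(S)$ on *every* data set. The same holds in any fixed dimension if $n=o(\log L)$. In these regimes, the numbers of data points in balls determine the complexity up to a subpolynomial factor.

The main difficulty is to use all $4^n$ parameters of a layer while keeping the output large. A typical entry of a trainable unitary has size $2^{-n/2}$, and the encoding gates needed to address and amplify one entry are themselves the scarce resource. We address entries through a hierarchy of scales, arranged so that the operations repeated most often need the fewest encoding gates. The same construction fits arbitrary labels with a nearly minimal number of layers when $d\le3$ or $n$ is bounded.

### 1.1 Structure of this work

Section 2 formulates the questions, Section 3 defines the models, and Section 4 reviews earlier work. Section 5 proves the two-sided Rademacher bound. Section 6 derives generalization and memorization bounds and compares them with the counting bounds. Sections 7 and 8 discuss limitations and conclude. Standard tools are stated in Appendix A.

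## 2 Motivation: Joint bounds, data geometry and memorization

Write $R(f)$ for the expected loss of a hypothesis $f$ and $\hat R(f)$ for its average loss on $m$ independent examples with inputs $S=(x_1,\dots,x_m)$. For Lipschitz losses, the gap $R(f)-\hat R(f)$ is controlled uniformly over a class $\mathcal H$ by the empirical Rademacher complexity
$$\hat{\mathcal R}_S(\mathcal H)=\frac1m\,\mathbb E\sup_{f\in\mathcal H}\sum_{s=1}^m\sigma_sf(x_s),$$
where the $\sigma_s$ are independent uniform signs.

For model selection, Ref. [1] proposes taking the minimum of bounds that each involve one architectural hyper-parameter. Its Section 7 asks whether joint bounds can do better, and when a PQC becomes rich enough to fit any labels. We treat the following versions of these questions.

(a) *For given width, number of encoding layers and inputs, what is the best uniform generalization bound?*

(b) *For given width and inputs, how many layers are needed to fit all labels?*

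In (b) we require accurate outputs from an observable of norm at most one. Correct signs at an arbitrarily small margin could not be read out with a bounded number of measurements.

## 3 Parametrized quantum circuit model classes

We identify the domain $[0,2\pi)^d$ with the torus and put $|z|=\max_c\operatorname{dist}(z^{(c)},2\pi\mathbb Z)$. The closed ball of radius $r$ in this metric is $B(x,r)$. Matrix norms are operator norms. Constants $C,c>0$ depend only on $d$ unless stated otherwise.

We consider functions $f(x)=\langle0|U(x)^\dagger MU(x)|0\rangle$ with
$$U(x)=W_N\,e^{-ix^{(c_N)}H_N}\,W_{N-1}\cdots W_1\,e^{-ix^{(c_1)}H_1}\,W_0 .$$
The $W_j$ are arbitrary unitaries on $n\ge2$ qubits, and $M$ is Hermitian with $\|M\|\le1$. There are no additional ancillas.

- In the **Pauli class** $\mathcal F_{n,L}$, we have $N=dL$, every $H_j$ is $Z/2$ on the first qubit, and $c_j$ cycles through $1,\dots,d$. One cycle is a *layer*.
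- In the **general class** $\mathcal G_{n,L}$, the number of gates, their coordinates and their Hamiltonians are arbitrary, subject to $\sum_j\|H_j\|\le dL/2$. In particular, frequencies may be trainable and non-integer.

Clearly $\mathcal F_{n,L}\subseteq\mathcal G_{n,L}$. Also $\mathcal F_{n,L}\subseteq\mathcal F_{n,L+1}$, since a layer applied directly to $|0\rangle$ contributes only a phase. Each $f\in\mathcal F_{n,L}$ has frequencies in $\{-L,\dots,L\}^d$, and differentiating the product gives
$$|f(x)-f(x')|\le dL\,|x-x'|.\tag{1}$$

## 4 Prior and related work

### 4.1 Bounds in terms of the architecture

The frequency count is due to Ref. [1], and a version without logarithms for integer spectra appears in Ref. [6]. Parameter counts appear in Refs. [4, 5]. Recent work adds margin bounds for trainable encodings [7] and PAC-Bayesian bounds that depend on the trained circuit [8]. These upper bounds do not determine the Rademacher complexity on a given set of inputs.

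### 4.2 Data-dependent bounds and memorization

Banchi, Pereira and Pirandola [9] give a distribution-dependent bound for a fixed embedding followed by a trainable measurement. Gil-Fuster, Eisert and Bravo-Prieto [10] show that quantum models can fit random labels on quantum states. For classical inputs, a single qubit with fixed encoding gates is universal at unbounded depth [11].

Jing et al. [12] implement multivariate trigonometric polynomials, up to normalization, with optimal query complexity. They keep the Fourier indices of all but one variable in a register, whereas our width is prescribed. For classical ReLU networks, width–depth trade-offs for memorization are studied in Ref. [13]. We know of no earlier nearly matching bounds for re-uploading circuits that hold for every data set.

### 4.3 Origins of the techniques

Covering analytic functions through their Taylor coefficients is classical [14]. Ball conditions and averages over random directions come from the theory around Frostman's lemma and Marstrand's projection theorem [15]. Our kernels are structured random Fourier features [16]. Hashing by random progressions and repeatedly fitting a residual are familiar from sparse Fourier transforms [17]. Our circuits combine Suzuki formulas [19, 20] with nested reflections, as in concatenated dynamical decoupling [18]. Sharing encoding gates between the branches of a superposition is also used in Ref. [12].

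## 5 Rademacher complexity bounds for a given data set

**Definition 1 (Capacity, density and geometric complexity).** For $t\ge1$ let $g(t)=\min\{t^d,4^nt\}$. For $S=(x_1,\dots,x_m)$, with repetitions allowed, and nonempty $I\subseteq[m]$, define
$$\Delta(I)=\sup_{x,\ t\ge1}\frac{\#\{s\in I:x_s\in B(x,t/L)\}}{g(t)},\qquad \Psi(S)=\frac1m\max_{I}\frac{|I|}{\sqrt{\Delta(I)}}.$$
Put $\Gamma=1$ for $d\le3$ and $\Gamma=4^{n(d-3)/(d-1)}$ for $d\ge4$.

Thus $\Delta(I)$ is the largest factor by which the subsample $I$ overfills a ball. For $a,t\ge1$, the definitions give
$$g(at)\le a^dg(t),\qquad g(t)\le\Gamma t^3,\qquad |I|\le(\pi L)^d\Delta(I).\tag{2}$$

**Theorem 2 (Rademacher complexity of re-uploading circuits).** For every $\eta>0$ there is $c_\eta>0$, depending only on $d$ and $\eta$, such that for all $n\ge2$, all $L,m\ge1$ and all $S$,
$$c_\eta\,\Gamma^{-1/2}L^{-\eta}\,\Psi(S)\le\hat{\mathcal R}_S(\mathcal F_{n,L})\le\hat{\mathcal R}_S(\mathcal G_{n,L})\le C\log^{(d+3)/2}(2L)\,\Psi(S).$$

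We prove the upper bound in Section 5.1. Section 5.2 constructs circuits for certain kernel sums, and Section 5.3 chooses the kernel at random to obtain the lower bound.

For the class under discussion, write $\mathfrak r(I)=\mathbb E\sup_f\sum_{s\in I}\sigma_sf(x_s)$. This is subadditive over disjoint unions and, by Jensen's inequality, monotone in $I$. Both classes contain the constants $\pm1$, so Khintchine's inequality gives
$$\mathfrak r(I)\ge\sqrt{|I|/2}.\tag{3}$$

### 5.1 Upper bound via local covering numbers

**Lemma 3 (Local metric entropy).** For $t\ge1$ and $0<\varepsilon\le1$, the restrictions of $\mathcal G_{n,L}$ to a ball of radius $t/L$ have a sup-norm $\varepsilon$-net whose log-cardinality is at most $Cg(t)\log^{d+1}(2t/\varepsilon)$.

*Proof.* The circuits are defined on all of $\mathbb R^d$. The ball lies in a union of $2^d$ ordinary cubes of half-side $t/L$, so it suffices to treat one such cube.

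Consider a $q\times q$ matrix function that is a product of constant contractions and encoding gates with $\sum\|H_j\|\le d/r$. Expand it at $x+rz$ as a power series in $z\in[-1,1]^d$. The norms of its coefficients of degree $p$ sum to at most $d^p/p!$. Truncation at degree $C\log(2/\varepsilon)$ therefore costs at most $\varepsilon/2$ and leaves $P\le C\log^d(2/\varepsilon)$ coefficients.

Round each coefficient to precision $\varepsilon/(2P)$, using a net of size $(CP/\varepsilon)^{2q^2}$. This shows that all such matrix functions have metric entropy at most
$$Cq^2\log^{d+1}(2/\varepsilon).\tag{4}$$

We apply (4) in two ways. First, cover the cube by $\lceil t\rceil^d$ cubes of half-side $r=1/L$, and apply it to $f$ itself with $q=1$. This gives the bound with $t^d$.

Second, cut $U$ into $\lceil t\rceil$ consecutive blocks of encoding norm at most $dL/(2t)$, splitting gates if necessary. Apply (4) to each block with $q=2^n$, $r=t/L$ and precision $\varepsilon/(Ct)$. Round $M$ to the same precision. By telescoping, the error in $f$ is at most $\varepsilon$. This gives the bound with $4^nt$. ∎

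*Proof of the upper bound in Theorem 2.* Let $\Lambda=\log^{(d+1)/2}(2L)$. Suppose the points indexed by $I$ are covered by balls of radii $t_\nu/L$, with $1\le t_\nu\le3\pi L$. Assign each point to one ball. Lemma 3, Dudley's bound (Lemma 10) and Cauchy–Schwarz give
$$\mathfrak r(I)\le C\Lambda\Big(|I|\sum_\nu g(t_\nu)\Big)^{1/2}.\tag{5}$$

Choose $I_0\subseteq I_1\subseteq\cdots$ such that $I_j$ is inclusion-maximal subject to $\Delta(I_j)\le2^j$. Then $I_j=[m]$ for $j=\lceil\log_2m\rceil$. Put $a_j=2^{-j/2}|I_j|$, so that $a_j\le m\Psi(S)$.

If $s\notin I_j$, maximality gives a ball of radius $t/L$, with $1\le t\le\pi L$, which contains $x_s$ and more than $2^jg(t)-1$ points of $I_j$. This number is a positive integer, so it is at least $2^{j-1}g(t)$.

By the finite Vitali covering lemma, these balls have a disjoint subfamily whose threefold enlargements cover all $x_s$ with $s\notin I_j$. Disjointness gives $\sum_\nu g(t_\nu)\le2^{1-j}|I_j|$. Hence (2) and (5) imply $\mathfrak r(I_{j+1}\setminus I_j)\le C\Lambda a_{j+1}$. Since $\mathfrak r(I_0)\le a_0$,
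$$\mathfrak r([m])\le C\Lambda\sum_{j=0}^{\lceil\log_2m\rceil}a_j .$$

By (2), $a_j\le2^{j/2}(\pi L)^d$. The terms with $2^j\le m(\pi L)^{-2d}$ thus sum to at most $4\sqrt m$, and $\sqrt m\le m\Psi(S)$ because $\Delta([m])\le m$. At most $C\log(2L)$ terms remain, each bounded by $m\Psi(S)$. ∎

### 5.2 Circuits for kernel sums via nested product formulas

Fix integers $\ell,A\ge1$, the number of levels and an accuracy exponent. From now on, $b$ is an even integer exceeding a threshold $b_0(d,\ell,A)$. The threshold does not depend on $n$ or on the data. Set
$$k=\min\{\ell,\lfloor\log_b2^{n-2}\rfloor\},\qquad k_h=\min\{h,k\}.$$
If $k<\ell$, then $4^n<16b^{2k+2}$. Consequently,
$$\min\{b^{3h},4^nb^h\}\le16b^2\,b^{h+2k_h}\qquad(0\le h\le\ell).\tag{6}$$

We use the index set
$$J=\{(h,0):1\le h\le\ell\}\cup\{(h,1),(h,2):1\le h\le k\}.$$
The first entry of an index is its *level*. Exactly $h+2k_h$ indices have level at most $h$, and the others form the set $J_{>h}$. The three types of index will describe a position in the circuit, a matrix row and a matrix column.

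A *frequency system* assigns to each $j\in J$ of level $h$ a list $\omega_{j,1},\dots,\omega_{j,b}\in\mathbb Z^d$. The list must be invariant under negation as a multiset, and satisfy $\|\omega_{j,a}\|_\infty\le b^{\ell-h+2}$. For $J'\subseteq J$ define
$$|e_j(x)\rangle=\frac1{\sqrt b}\sum_{a=1}^be^{i\omega_{j,a}\cdot x}|a\rangle,\qquad D_j(z)=\frac1b\sum_{a=1}^be^{i\omega_{j,a}\cdot z},\qquad\kappa_{J'}=\prod_{j\in J'}D_j .$$
Each $D_j$ is real and even, with $|D_j|\le D_j(0)=1$ and $\langle e_j(x)|e_j(x')\rangle=D_j(x'-x)$.

For real coefficients $\alpha_s$, we want to rotate a qubit by the angle
$$F(x)=\sum_s\alpha_s\kappa_J(x_s-x).\tag{7}$$
To each word $w=(a_1,\dots,a_h)\in[b]^h$, with $0\le h\le\ell$, associate the $b^{k_h}\times b^{k_h}$ matrix
$$\Phi_w(x)=b^{-h}\sum_s\alpha_s\,\kappa_{J_{>h}}(x_s-x)\prod_{v=1}^he^{i\omega_{(v,0),a_v}\cdot x_s}\ \bigotimes_{v=1}^{k_h}|e_{(v,1)}(x_s)\rangle\langle e_{(v,2)}(x_s)|.\tag{8}$$
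The empty word gives $F(x)$, and words of length $\ell$ give matrices independent of $x$. For $w$ of length $h-1$, substitution shows that
$$\Phi_w(x)=\sum_{a=1}^be^{-i\omega_{(h,0),a}\cdot x}\,\langle e_{(h,1)}(x)|\,\Phi_{wa}(x)\,|e_{(h,2)}(x)\rangle.\tag{9}$$
The bra and ket act on the $h$-th tensor factor and are omitted if $h>k$.

**Lemma 4 (Synthesis of kernel sums).** For any frequency system, points and real coefficients, there is a Pauli circuit $U(x)$ on $n$ qubits with at most $b^{\ell+5}$ layers such that
$$\big\|\big(U(x)-e^{iF(x)X}\big)\Pi_0\big\|\le b^{-A}\qquad\text{whenever }\max_w\|\Phi_w(x)\|\le1 .$$
Here $X$ acts on the second qubit, and $\Pi_0$ projects the other qubits onto a state that depends only on $n$, $b$ and $k$.

*Proof.* **Registers.** The first qubit is in $|0\rangle$ between the operations below. The second is the output qubit. The remaining $n-2$ qubits hold $k$ registers of dimension $b$, so we work in $\mathbb C^2\otimes(\mathbb C^b)^{\otimes k}$. Let $|+\rangle=b^{-1/2}\sum_a|a\rangle$. Let $V_h$ be the subspace in which all registers after the $h$-th are in $|+\rangle$, and let $\Pi_h$ be its projector.

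**Diagonal gates.** A unitary $|v\rangle\mapsto e^{i\omega(v)\cdot x}|v\rangle$, with integer vectors $\|\omega(v)\|_\infty\le T$, takes $2T$ layers. In layer $t$, flip the first qubit before and after the gate for coordinate $c$, controlled on $\omega^{(c)}(v)+T\ge t$. Since $e^{-ix^{(c)}Z/2}=e^{-ix^{(c)}/2}\operatorname{diag}(1,e^{ix^{(c)}})$, this produces exactly the required phase.

**One level.** For $w$ of length $h$, define on $V_h$
$$H_w(x)=|1\rangle\langle0|\otimes\Phi_w(x)+|0\rangle\langle1|\otimes\Phi_w(x)^\dagger,$$
and extend it by zero. For the empty word this is $F(x)X$ on $V_0$.

Now let $w$ have length $h-1$. Let $G_a(x)$ be the diagonal unitary on the output qubit and register $h$ determined by
$$|0\rangle|+\rangle\mapsto|0\rangle|e_{(h,2)}(x)\rangle,\qquad|1\rangle|+\rangle\mapsto e^{i\omega_{(h,0),a}\cdot x}|1\rangle|e_{(h,1)}(x)\rangle.$$
The register is again omitted if $h>k$. Both $G_a$ and its inverse take $4b^{\ell-h+2}$ layers. Equation (9) says that $H_w=\sum_a\Pi_{h-1}G_a^\dagger H_{wa}G_a\Pi_{h-1}$.

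The reflection $Q=2\Pi_{h-1}-\mathbb 1$ is independent of $x$. The operator
$$\tilde H_w=\sum_{a=1}^b\Big(\tfrac12G_a^\dagger H_{wa}G_a+\tfrac12QG_a^\dagger H_{wa}G_aQ\Big)\tag{10}$$
commutes with $Q$. It therefore preserves $V_{h-1}$, where it equals $H_w$. Each of its $2b$ terms preserves $V_h$.

**Recursion.** We construct circuits $U_w(\tau)$ for all $|\tau|\le b^{-2}$, starting from the longest words. For $w$ of length $\ell$, take the trainable unitary $e^{i\tau H_w}$.

For $w$ of length $h-1$, apply to (10) the Suzuki formula of a fixed even order $p\ge A+\ell+2$ (Lemma 11). It has $2b\Upsilon$ factors, where $\Upsilon$ depends only on $p$. Each factor is a conjugate of some $e^{i\tau'H_{wa}}$ by $G_a$ or $G_aQ$, with $|\tau'|\le|\tau|$. Replace that exponential by $U_{wa}(\tau')$. None of the trainable gates depends on $x$.

The numbers of layers satisfy $L_\ell=0$ and $L_{h-1}\le2b\Upsilon(L_h+8b^{\ell-h+2})$. Hence
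$$L_0\le16(2\Upsilon)^\ell b^{\ell+2}.$$

**Errors.** Fix an $x$ at which all $\|\Phi_w(x)\|\le1$. Let $\varepsilon_h$ be the supremum of $\|(U_w(\tau)-e^{i\tau H_w})\Pi_h\|$ over words of length $h$ and $|\tau|\le b^{-2}$. All ideal factors in the Suzuki formula preserve $V_h$, so errors restricted to $V_h$ add by telescoping. The norms of the terms in (10) sum to at most $b$. Thus $\varepsilon_\ell=0$ and
$$\varepsilon_{h-1}\le2b\Upsilon\varepsilon_h+C_pb^{-p-1}.$$
It follows that $\varepsilon_0\le C_p(2b\Upsilon)^\ell b^{-p-1}$.

Finally, repeat $U_\emptyset(b^{-2})$ a total of $b^2$ times. For large $b$ this uses $b^2L_0\le b^{\ell+5}$ layers and has error $b^2\varepsilon_0\le b^{-A}$ on $V_0$. ∎

### 5.3 Lower bound via random frequency systems

It remains to find frequencies for which the matrices (8) are small. Let
$$D(\theta)=\frac2b\sum_{a=1}^{b/2}\cos(a\theta),\qquad\text{so that}\quad|D(\theta)|\le\min\Big\{1,\frac{2\pi}{b|\theta|}\Big\}.$$
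Let $\mathcal Q$ be the set of points of the torus whose coordinates are $2\pi$ times fractions with denominator at most $b$. Then $|\mathcal Q|\le b^{2d}$.

**Lemma 5 (One random progression).** If $u$ is uniform in $[T]^d$ and $\operatorname{dist}(z,\mathcal Q)\ge2\pi/T$, then $\mathbb E|D(u\cdot z)|\le C(\log b)/b$.

*Proof.* Some $\zeta=z^{(c)}/2\pi$ has distance at least $1/T$ from every fraction with denominator at most $b$. By Dirichlet's approximation theorem there is a reduced fraction $a/q$, with $q\le b$, such that $\xi=|\zeta-a/q|$ satisfies $1/T\le\xi\le1/(qb)$.

Let $v$ be an integer with $0<v\le1/(2q\xi)$. If $q\nmid v$, then $\operatorname{dist}(v\zeta,\mathbb Z)\ge1/(2q)\ge q\xi/2$. If $q\mid v$, this distance is $v\xi\ge q\xi$. Any run of $\lfloor1/(2q\xi)\rfloor+1$ consecutive multiples of $\zeta$ is therefore $q\xi/2$-separated modulo one.

An arc of length $1/b$ contains at most $1+2/(bq\xi)\le3/(bq\xi)$ members of a run. At most $1+2Tq\xi\le3Tq\xi$ runs cover $[T]$. Conditioning on the other coordinates of $u$, we find that $u\cdot z/2\pi$ lies in any given such arc with probability at most $9/b$. Summing the bound on $|D|$ over $b$ arcs proves the claim. ∎

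For $\lambda\ge1$, call $x_1,\dots,x_m$ *$\lambda$-spread* if, for each $0\le h\le\ell$, every ball of radius $2\pi b^{h-\ell}$ contains at most $\lambda b^{h+2k_h}$ of them.

Let $J^\circ=J\setminus\{(1,0)\}$. For each $j\in J^\circ$ of level $h$, independently draw $u_j$ uniformly from $[b^{\ell-h+1}]^d$ and use the list $\pm u_j,\pm2u_j,\dots,\pm\frac b2u_j$. For $j=(1,0)$, use $b/2$ copies each of $\pm\omega$, where $\omega$ is any integer vector with $\|\omega\|_\infty\le b^\ell$. This is a frequency system, and $\kappa_J(z)=\cos(\omega\cdot z)\,\kappa_{J^\circ}(z)$.

Call an index $s$ *good* if
$$\sum_{s'}|\kappa_{J'}(x_s-x_{s'})|\le\lambda b^{2d+2+|J\setminus J'|}\qquad\text{for all }J'\subseteq J^\circ .$$
This property does not depend on $\omega$. Since $|\cos|\le1$, a good index also satisfies
$$\sum_{s'}|\kappa_{J'}(x_s-x_{s'})|\le\lambda b^{2d+3+|J\setminus J'|}\qquad\text{for all }J'\subseteq J.\tag{11}$$

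**Lemma 6 (Random kernels on spread data).** Suppose that $m\le b^A$ points are $\lambda$-spread, and put $\gamma=\lambda^{-1/2}b^{-d-2}$.

(a) For every $s$ and every $J'\subseteq J^\circ$,
$$\mathbb E\sum_{s'}|\kappa_{J'}(x_s-x_{s'})|\le\lambda b^{2d+1+|J\setminus J'|}.$$
Each index is good with probability at least $7/8$.

(b) Fix the $u_j$ and $\omega$. Let the $\alpha_s$ be independent and centered, with $|\alpha_s|\le\gamma$ and with $\alpha_s=0$ unless $s$ is good. Then, with probability at least $1-b^{-A}$, we have $\|\Phi_w(x_s)\|\le1$ for all $w$ and all $s\in[m]$.

*Proof.* (a) Assign to $s'$ the least $h\in\{0,\dots,\ell\}$ with $\operatorname{dist}(x_s-x_{s'},\mathcal Q)\le2\pi b^{h-\ell}$. At most $b^{2d}\lambda b^{h+2k_h}$ indices receive the value $h$.

For these indices, Lemma 5 applies to every factor of level at most $h$. At least $h+2k_h-|J\setminus J'|$ such factors belong to $J'$. By independence, the expected sum is at most
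$$(\ell+1)(C\log b)^{3\ell}\,\lambda b^{2d+|J\setminus J'|}.$$
This gives the first claim for large $b$. By Markov's inequality and a union bound over $J'$, an index fails to be good with probability at most $8^\ell/b\le1/8$.

(b) Fix $x$ and a word $w$ of length $h$. Write (8) as $\sum_s\alpha_sY_s$, with sums restricted to good indices. Put
$$\phi_s=\bigotimes_{v\le k_h}e_{(v,1)}(x_s),\qquad\chi(x)=\bigotimes_{j\in J_{>h}}e_j(x).$$
For every unit vector $\psi$,
$$\Big\langle\psi\Big|\sum_sY_sY_s^\dagger\Big|\psi\Big\rangle=b^{-2h}\sum_s\big|\langle\psi\otimes\chi(x)\,|\,\phi_s\otimes\chi(x_s)\rangle\big|^2.$$
The last sum is at most the norm of the Gram matrix of the vectors $\phi_s\otimes\chi(x_s)$. Its entries are $\kappa_{J'}(x_s-x_{s'})$, where $J'=J_{>h}\cup\{(v,1):v\le k_h\}$. For this set,
$$|J\setminus J'|=h+k_h\le2h.\tag{12}$$

The norm of a symmetric matrix is at most its largest absolute row sum. Hence (11) gives $\|\sum_sY_sY_s^\dagger\|\le\lambda b^{2d+3}$. The same argument with the indices $(v,2)$ bounds $\|\sum_sY_s^\dagger Y_s\|$.

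Since $\gamma^2\lambda b^{2d+3}=1/b$, the matrix Hoeffding inequality (Lemma 12) gives $\mathbb P(\|\Phi_w(x)\|>1)\le2b^\ell e^{-b/8}$. A union bound over at most $2b^\ell$ words and $b^A$ points finishes the proof for large $b$. ∎

*Proof of the lower bound in Theorem 2.* By monotonicity, it suffices to prove for every nonempty $I$ that
$$\mathfrak r(I)\ge c_\eta L^{-\eta}\frac{|I|}{\sqrt{\Gamma\Delta(I)}}.\tag{13}$$
If $L$ is bounded in terms of $d$ and $\eta$, this follows from (2) and (3). We may therefore assume that $L$ is large. Put $T=\lceil20dL(2L+1)^{d/2}\rceil$.

**Case 1: $|I|\le4T^d$.** Fix $\ell\ge(4d+4)/\eta$, and let $b$ be the largest even integer with $b^{\ell+5}\le L$. For large $L$ we have $2\pi L\le b^{\ell+6}$. By (2) and (6), a ball of radius $2\pi b^{h-\ell}$ contains at most
$$\Delta(I)g(b^{h+6})\le16\,\Gamma\Delta(I)\,b^{6d+2}\,b^{h+2k_h}$$
points of $I$. These points are therefore $\lambda$-spread with $\lambda=\min\{|I|,\Gamma\Delta(I)b^{6d+3}\}$. Since $|I|$ is polynomially bounded in $L$, we can choose $A=A(d,\ell)$ such that $|I|\le b^A$ and $b^{-A}\le\gamma/16$.

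Fix $u_j$ for which at least $7|I|/8$ indices are good, and take $\omega=0$. Set $\alpha_s=\gamma\sigma_s$ for good $s$, and $\alpha_s=0$ otherwise. Prepare the state in $V_0$ whose output qubit is $e^{-i\pi X/4}|0\rangle$. Run the circuit of Lemma 4 and measure $Z$ on that qubit. With probability at least $1-b^{-A}$ over the signs, the output is within $2b^{-A}$ of $\sin2F$ at every point of $I$. Hence
$$\mathfrak r(I)\ge\sum_{s\in I}\mathbb E[\sigma_s\sin2F(x_s)]-4b^{-A}|I|.$$

A term vanishes if $s$ is not good, because $F$ is then independent of $\sigma_s$. For good $s$, write $F(x_s)=\gamma\sigma_s+F_s$. Here $F_s$ is independent of $\sigma_s$, and $\mathbb EF_s^2\le1/b$ by (11). Thus
$$\mathbb E[\sigma_s\sin2F(x_s)]=\sin(2\gamma)\,\mathbb E\cos2F_s\ge\sin(2\gamma)(1-2/b)\ge\gamma.$$
We obtain $\mathfrak r(I)\ge\gamma|I|/2$. As $\gamma\ge(\Gamma\Delta(I))^{-1/2}b^{-4d-4}$ and $b^{4d+4}\le L^\eta$, this proves (13).

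**Case 2: $|I|>4T^d$.** Partition the torus into $T^d$ cubes of side $2\pi/T$, and let $q=\lfloor|I|/(2T^d)\rfloor$. Within each cube, form as many disjoint groups of $q$ indices as possible. The total number $m'$ of groups satisfies $|I|/(2q)\le m'\le4T^d$.

Choose one representative from each group, forming a set $I'$. The groups have diameter at most $1/L$, so (2) gives $\Delta(I')\le2^d\Delta(I)/q$.

Let $\bar f_s$ be the mean of $f$ over the group represented by $s$. Apply Jensen's inequality conditionally on the sum of the signs in each group, and then again to the absolute values of those sums. With Khintchine's inequality, this gives
$$\mathfrak r(I)\ge\sqrt{q/2}\ \mathbb E\sup_f\sum_{s\in I'}\sigma_s\bar f_s.$$

The vectors $(f(x_s)-\bar f_s)_{s\in I'}$ lie in a subspace of dimension at most $(2L+1)^d$. By (1), their entries are at most $2\pi dL/T$ in absolute value. Projecting $\sigma$ onto this subspace and using (3),
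$$\mathbb E\sup_f\sum_{s\in I'}\sigma_s(f(x_s)-\bar f_s)\le\frac{2\pi dL}{T}\sqrt{m'(2L+1)^d}\le\tfrac12\mathfrak r(I').$$
Therefore $\mathfrak r(I)\ge\sqrt{q/8}\,\mathfrak r(I')$. Applying Case 1 to $I'$ and using $qm'\ge|I|/2$ proves (13). ∎

## 6 Generalization and memorization bounds for parametrized quantum circuits

We first translate Theorem 2 into an answer to question (a).

**Corollary 7 (Generalization bound and its converse).** Consider a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction. For every data distribution, with probability at least $1-\beta$, all $f\in\mathcal G_{n,L}$ satisfy
$$R(f)-\hat R(f)\le C\log^{(d+3)/2}(2L)\,\Psi(S)+3\sqrt{\frac{\log(2/\beta)}{2m}}.$$
Conversely, take any input distribution, independent uniform labels $y\in\{\pm1\}$, and the loss $(1-yf(x))/2$. For every $\eta>0$,
$$\mathbb E\sup_{f\in\mathcal F_{n,L}}\big(R(f)-\hat R(f)\big)\ge\tfrac12c_\eta\Gamma^{-1/2}L^{-\eta}\,\mathbb E\Psi(S).$$

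*Proof.* The first statement combines Theorem 2 with Lemma 10. In the second, $R(f)=1/2$ for every $f$, so the left side equals $\frac12\mathbb E\hat{\mathcal R}_S(\mathcal F_{n,L})$. ∎

Question (b) requires more than correlation with random labels: every label must be fitted, including those at indices that are not good. We achieve this by iteration, using the fact that rotation angles matter only modulo $2\pi$.

**Theorem 8 (Number of layers needed for memorization).** Let $n\ge2$, and let $S$ consist of $m\ge2$ distinct points with minimum distance $\delta$. Define
$$K=\max\Big\{2,\ \frac1\delta,\ \sup_{x,\ r\ge\delta}\frac{|S\cap B(x,r)|}{4^nr}\Big\}.$$

(a) If $\mathcal F_{n,L}$ fits every labelling in $\{\pm1\}^m$ to within $1/2$ at each point, then $L\ge cK/\log^{d+1}K$.

(b) For all $\eta,a>0$ there is $C'=C'(d,\eta,a)$ with the following property. If $L\ge C'(\Gamma^{1/3}K)^{1+\eta}$, then $\mathcal F_{n,L}$ fits every labelling in $[-1,1]^m$ to within $K^{-a}$ at each point.

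*Proof.* (a) Opposite labels on a closest pair give $dL\delta\ge1$, by (1). For $\delta\le r\le\pi$, the class contains $2^{|S\cap B(x,r)|}$ functions whose pairwise distances on $B(x,r)$ are at least one. Lemma 3, with $t=dLr\ge1$ and $\varepsilon=1/4$, gives
$$|S\cap B(x,r)|\le C4^nLr\log^{d+1}(2L).$$
Radii above $\pi$ do not affect $K$. Hence $K\le CL\log^{d+1}(2L)$, which implies the claim.

(b) **Parameters.** Choose $\ell>2d+7$ with $(\ell+4d+20)/(\ell-2d-7)\le1+\eta$, and an integer $A\ge(a+3)\ell+4d+17$. Let $b$ be the least even integer above $b_0$ with $b^{\ell-2d-7}\ge\Gamma^{1/3}K$.

Put $t=\max\{1,Kr\}$. By separation, a ball of radius $r$ contains at most $(1+2r/\delta)^d\le(3t)^d$ points. It also contains at most $4^nt$ points if $r\ge\delta$, and at most $3^d$ if $r<\delta$. In all cases the count is at most $3^dg(t)$.

For $r=2\pi b^{h-\ell}$ we have $t\le\max\{1,\Gamma^{-1/3}b^h\}$, so $g(t)\le\min\{b^{3h},4^nb^h\}$. By (6), the set $S$ is $b^3$-spread. In particular, $m\le b^{3\ell+3}\le b^A$.

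**One stage.** For angles $\rho=(\rho_s)_{s\in[m]}$ modulo $2\pi$, put $\|\rho\|_1=\sum_s\operatorname{dist}(\rho_s,2\pi\mathbb Z)$. We construct a rotation $e^{iF_*(x)X}$ such that the residual $\rho'_s=\rho_s-F_*(x_s)$ satisfies $\|\rho'\|_1\le\|\rho\|_1/2$.

Represent $\rho_s$ in $[0,2\pi)$. Independently for each $s$, set $\theta_s=\rho_s-2\pi$ with probability $\rho_s/2\pi$, and $\theta_s=\rho_s$ otherwise. Then
$$\theta_s\equiv\rho_s\pmod{2\pi},\qquad\mathbb E\theta_s=0,\qquad\mathbb E|\theta_s|\le2\operatorname{dist}(\rho_s,2\pi\mathbb Z).$$

Independently of these, draw the $u_j$ as in Section 5.3, and draw $P=b^{4d+14}$ independent uniform vectors $\omega_1,\dots,\omega_P\in[b^\ell]^d$. Define
$$\kappa_*(z)=\frac1P\sum_{\nu=1}^P\cos(\omega_\nu\cdot z),\qquad F_*(x)=\sum_{s\text{ good}}\theta_s\,(\kappa_{J^\circ}\kappa_*)(x_s-x).$$
For $|z|\ge\delta$, a geometric sum bounds the mean of $\kappa_*(z)$, and its variance is at most $1/P$. This gives
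$$\mathbb E|\kappa_*(z)|\le\frac{\pi}{b^\ell\delta}+P^{-1/2}\le b^{-2d-6}.$$
Together with Lemma 6(a) for $\lambda=b^3$, it follows that $\mathbb E\sum_{s'\ne s}|(\kappa_{J^\circ}\kappa_*)(x_s-x_{s'})|\le1/b$ for each $s$.

At a good index, the diagonal term of $F_*$ cancels $\rho_s$ modulo $2\pi$. Hence
$$\mathbb E\|\rho'\|_1\le\Big(\frac18+\frac2b\Big)\|\rho\|_1\le\frac14\|\rho\|_1 .$$
The residual is therefore at least halved with probability at least $1/2$.

The function $F_*$ is a sum of $P$ functions of the form (7), one for each $\omega_\nu$. Their coefficients $\theta_s/P$ are centered and bounded by $2\pi/P\le\gamma$. By Lemma 6(b), all $P$ functions satisfy the hypothesis of Lemma 4 on all of $S$, except with probability at most $Pb^{-A}<1/2$.

Some outcome thus has both properties. For it, concatenating the $P$ circuits implements $e^{iF_*(x_s)X}$ on $V_0$ with error at most $Pb^{-A}$, for every $s$.

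**Iteration.** Given labels $y_s$, start from $\rho_s=\frac12\arccos y_s$ and perform $b$ stages. Prepare the output qubit in $|0\rangle$ and measure $Z$. An exact rotation by $\frac12\arccos y_s$ would give the expectation $y_s$. The actual error is at most
$$2\big(\pi m2^{-b}+bPb^{-A}\big)\le b^{-a\ell}\le K^{-a}.$$
The number of layers is at most $bPb^{\ell+5}=b^{\ell+4d+20}\le C'(\Gamma^{1/3}K)^{1+\eta}$. ∎

### 6.1 Comparison with frequency and parameter counting

The quantities $\Psi$ and $K$ can be evaluated for two natural families of data sets. Here $\asymp$ denotes equality up to constants depending on $d$.

**Corollary 9 (Localized data and separated data).**

(a) Let $1/L\le r\le\pi$. Over all $m$-point samples in a ball of radius $r$,
$$\sup_S\Psi(S)\asymp\min\Big\{1,\sqrt{\frac{\min\{(Lr)^d,\,4^nLr\}}{m}}\Big\}.$$

(b) Let $2\le m\le(\pi/\delta)^d$. Over all $m$-point sets with pairwise distances at least $\delta$,
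$$\sup_SK\asymp\frac1\delta\max\Big\{1,\frac{m^{1-1/d}}{4^n}\Big\}.$$

*Proof.* (a) Put $V=g(Lr)$. Every subsample satisfies $\Delta(I)\ge\max\{1,|I|/V\}$, which gives the upper bound.

For the lower bound, take a grid in the ball with $T=\lfloor V^{1/d}\rfloor$ points per side and spacing $2r/T$. For $t\le Lr$, a ball of radius $t/L$ contains at most $(1+tT/(Lr))^d\le2^dg(t)$ grid points, by (2). For larger $t$ it contains at most $V\le g(t)$. Distributing the sample as evenly as possible over the grid gives $\Delta([m])\le C(1+m/V)$.

(b) For $r\ge\delta$, a ball of radius $r$ contains at most $\min\{m,(3r/\delta)^d\}\le3m^{1-1/d}r/\delta$ points. Conversely, take $m$ points, including two neighbours, from a grid with spacing $\delta$ and $\lceil m^{1/d}\rceil$ points per side. They lie in a ball of radius $\delta m^{1/d}$. ∎

For data in a ball of radius $r$, each of the following methods bounds the generalization gap by $\tilde O(\sqrt{V/m})$.

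| Method | $V$ |
|---|---|
| Frequency counting [1] | $L^d$ |
| Parameter counting, as in [4] | $4^nL$ |
| Theorem 2 | $\min\{(Lr)^d,\ 4^nLr\}$ |

For example, let $d\ge2$, $n=2$ and $r=L^{1/d-1}$. The parameter count is of order $L$, and so is the number $(Lr)^d$ of cells that the encoding resolves. The joint bound has $V\asymp L^{1/d}$, and this exponent is optimal. For $r=\pi$ and $d\le3$, on the other hand, the minimum of the two counts is optimal up to $L^{o(1)}$. Any polynomial improvement then requires information about the data.

For $d\le3$, Theorem 2 has two further consequences that hold on every data set. First, replacing Pauli encodings by arbitrary trainable Hamiltonians of the same total norm raises the Rademacher complexity by at most $L^{o(1)}$. Second, $\Psi$ stops depending on $n$ once $4^n\ge(\pi L)^{d-1}$. About $\frac{d-1}2\log_2L$ qubits therefore attain the complexity of any larger width, up to $L^{o(1)}$. This is half the size of a register holding $d-1$ Fourier indices.

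## 7 Discussion

Our results are incomplete for wide circuits in dimension $d\ge4$. The lower bound in Theorem 2 then loses the factor $2^{n(d-3)/(d-1)}$, and we do not know whether this loss is necessary. Its source is visible in (12). Each level of the construction separates data points in three ways, by circuit position, row and column. It can therefore keep pace with data whose ball counts grow at most cubically in the radius. We also do not know whether $L^\eta$ can be replaced by a power of $\log L$.

The constants depend on $d$ and, in the constructions, heavily on $\eta$. The theorems identify scaling laws at fixed dimension and are not numerical estimates for small circuits. The lower bounds use unrestricted trainable unitaries and show that suitable parameters exist. They do not show that an optimizer finds them.

Finally, the converse in Corollary 7 concerns uniform bounds. It is compatible with smaller gaps for particular trained circuits, as in Refs. [7, 8]. Theorem 8 indicates from which depth such non-uniform arguments become necessary on a given data set.

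## 8 Conclusion

For re-uploading circuits with at least two qubits and unrestricted trainable unitaries, we have bounded the empirical Rademacher complexity from both sides in terms of the numbers of data points in balls. The same counts control the depth needed for memorization. The bounds agree up to subpolynomial factors at every width in dimensions one to three, and at bounded width in every fixed dimension. In these regimes, applying frequency and parameter counting locally, at all scales, gives essentially the best possible uniform generalization bound.

## Appendix A: Auxiliary results

**Lemma 10 (Dudley's bound and the Rademacher generalization bound [22, 23]).** Let $\mathcal H$ be a class of $[-1,1]$-valued functions with sup-norm covering numbers $\mathcal N(\varepsilon)$ on the points indexed by $I$. Then
$$\mathfrak r(I)\le C\sqrt{|I|}\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon.$$
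For a $[0,1]$-valued loss that is $1$-Lipschitz in the prediction, with probability at least $1-\beta$ all $f\in\mathcal H$ satisfy
$$R(f)-\hat R(f)\le2\hat{\mathcal R}_S(\mathcal H)+3\sqrt{\log(2/\beta)/(2m)}.$$

**Lemma 11 (Suzuki formulas [19, 20]).** Let $p\ge2$ be even and $\Upsilon=2\cdot5^{p/2-1}$. For every $r$ there are indices $j_\nu\in[r]$ and numbers $c_\nu\in[-1,1]$, depending only on $p$ and $r$, such that for all Hermitian $H_1,\dots,H_r$ and real $\tau$,
$$\Big\|\prod_{\nu=1}^{\Upsilon r}e^{i\tau c_\nu H_{j_\nu}}-e^{i\tau\sum_jH_j}\Big\|\le C_p\Big(|\tau|\sum_j\|H_j\|\Big)^{p+1}.$$
The constant $C_p$ depends only on $p$.

**Lemma 12 (Matrix Hoeffding inequality; Theorem 1.3 of Ref. [21], applied to Hermitian dilations).** Let $Y_s$ be fixed $q\times q$ matrices, and let $\alpha_s$ be independent centered real variables with $|\alpha_s|\le\gamma$. Put $v=\gamma^2\max\{\|\sum_sY_sY_s^\dagger\|,\|\sum_sY_s^\dagger Y_s\|\}$. Then, for $t>0$,
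$$\mathbb P\Big(\Big\|\sum_s\alpha_sY_s\Big\|\ge t\Big)\le2q\,e^{-t^2/(8v)}.$$

## References

1. M. C. Caro, E. Gil-Fuster, J. J. Meyer, J. Eisert and R. Sweke, *Encoding-dependent generalization bounds for parametrized quantum circuits*, Quantum **5**, 582 (2021).
2. A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre, *Data re-uploading for a universal quantum classifier*, Quantum **4**, 226 (2020).
3. M. Schuld, R. Sweke and J. J. Meyer, *Effect of data encoding on the expressive power of variational quantum-machine-learning models*, Phys. Rev. A **103**, 032430 (2021).
4. M. C. Caro et al., *Generalization in quantum machine learning from few training data*, Nat. Commun. **13**, 4919 (2022).
5. M. C. Caro and I. Datta, *Pseudo-dimension of quantum circuits*, Quantum Mach. Intell. **2**, 14 (2020).
6. L. Sen and S. Mukherjee, *On the expressive power and capacity of quantum data reuploaders*, arXiv:2610.09947.
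7. J.-Y. Ryu, T. Hur and D. K. Park, *Margin-based generalization for quantum machine learning with classical data encoding*, arXiv:2610.24426.
8. P. Rodriguez-Grasa et al., *A PAC-Bayesian approach to generalization for quantum models*, arXiv:2603.22964.
9. L. Banchi, J. Pereira and S. Pirandola, *Generalization in quantum machine learning: A quantum information standpoint*, PRX Quantum **2**, 040321 (2021).
10. E. Gil-Fuster, J. Eisert and C. Bravo-Prieto, *Understanding quantum machine learning also requires rethinking generalization*, Nat. Commun. **15**, 2277 (2024).
11. A. Pérez-Salinas, M. Yaghubi Rad, A. Barthe and V. Dunjko, *Universal approximation of continuous functions with minimal quantum circuits*, arXiv:2411.19152.
12. M. Jing, X. Wang, Z. Yu and L. Zhang, *Multivariate quantum signal processing with optimal query complexity*, arXiv:2610.03393.
13. X. Yang and Y. Yang, *Memorization capacity of deep ReLU neural networks characterized by width and depth*, arXiv:2603.09589.
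14. A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk **14**(2), 3 (1959).
15. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press (1995).
16. A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NIPS (2007).
17. H. Hassanieh, P. Indyk, D. Katabi and E. Price, *Nearly optimal sparse Fourier transform*, STOC (2012).
18. K. Khodjasteh and D. A. Lidar, *Fault-tolerant quantum dynamical decoupling*, Phys. Rev. Lett. **95**, 180501 (2005).
19. M. Suzuki, *General theory of fractal path integrals with applications to many-body theories and statistical physics*, J. Math. Phys. **32**, 400 (1991).
20. A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu, *Theory of Trotter error with commutator scaling*, Phys. Rev. X **11**, 011020 (2021).
21. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12**, 389 (2012).
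22. M. Mohri, A. Rostamizadeh and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed., MIT Press (2018).
23. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
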